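# Scalability of Speeding-Up and Slowing-Down Swarms: Instability on Lattices, an Obstruction in Three Dimensions, and Exact Consensus in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Speeding-Up and Slowing-Down (SUSD) strategy, agents without communication or a compass read a heading from the positions of their neighbors and set their speed from a scalar measurement. We ask whether such a swarm keeps its shape uniformly in its size when sensing is local and gains are fixed. For the principal-component heading it does not. In a uniform field, on every infinitesimally rigid full-dimensional lattice where this heading is defined, an error exponentially small in the swarm radius $n$ can produce a deformation of order one. In dimension three and higher, flat lattice formations advancing along their normal face a general obstruction: every smooth, memoryless, compass-free law with half-turn symmetry amplifies some small error by a factor of order at least $n^{1/4}$. In the plane this obstruction disappears. We construct a SUSD law for a chain of agents whose nonlinear dynamics are exactly a consensus protocol on bearing angles. For objectives that increase with distance to the target, we prove local exponential tracking of a moving target by a physically short chain, up to an error proportional to the chain length and the (small) target acceleration. The constants in this bound do not depend on the number of agents.

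## I. INTRODUCTION

The SUSD strategy lets a group follow the gradient of a field although no member estimates that gradient or transmits a measurement. It was developed in the plane and in space in [2], [3]. Al-Abri, Lin, Nelson, and Zhang [1] applied it to target tracking in any dimension, with the heading obtained by principal component analysis (PCA) of the agent positions. Their motivation is the cost of communication in large groups.

However, the analysis in [1] assumes that every agent sees every other. In a large group each agent must compute its own heading from a few neighbors, and these headings must agree through motion alone. Al-Abri and Zhang [4] describe a consensus-like effect of local PCA and prove stability results by singular perturbation. Garcia de Marina, Jayawardhana, and Cao [5] stabilize a moving rigid formation without a compass when the formation gain exceeds a threshold. These results concern a fixed swarm. Uniformity in size is the subject of string stability and its extensions [6], [7], and limitations of local feedback are known for linear consensus networks in common coordinates [8], [9]. To our knowledge, it has not been determined whether a swarm that derives its heading from its own shape can be stable uniformly in its size.

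Our contributions are: **i)** a proof that SUSD with local PCA amplifies errors exponentially on rigid full-dimensional lattices, for all positive gains, **ii)** an impossibility theorem for all smooth, memoryless, compass-free, half-turn-symmetric laws on flat lattices in dimension $d\ge3$, **iii)** a law in that class for $d=2$ that satisfies an exact nonlinear maximum principle, and **iv)** a local tracking theorem for this law that is uniform in the number of agents and does not treat the field as linear. Together, ii) and iii) show that this class contains a scalable law if and only if $d=2$. Higher dimension is thus harmful here, whereas it is helpful in [8].

Several ideas come from other fields. Maitra and Ramaswamy [10] found long-wave instabilities, depending on the signs of phenomenological coefficients, in a linear continuum theory of motile solids. The instability in i) is of this kind, and we show that PCA always produces the bad sign. Result ii) rests on wave focusing, which is the classical obstruction to sup-norm estimates for hyperbolic systems [11], [12]. The law in iii) is guided by Whitham's fronts that slow down when stretched [13], and by Temple's conservation laws, whose Riemann invariants have straight level sets [14]. A bisector of two bearings was used for gathering in [15].

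Section II formulates the problem and Section III presents the planar law. Section IV gives the heading dynamics, which Section V uses to prove the main results. Section VI concludes, and Section VII contains the derivations for Section IV.

## II. PROBLEM FORMULATION

Consider $M$ agents with positions $r_i\in\mathbb R^d$, $d\ge2$, and velocities $\dot r_i=u_i$. Agent $i$ observes its neighbors $j\in\mathcal N_i$ and a field value $z_i=z(r_i,t)>0$. We absorb the gain $k_1$ of [1] into $z$. The local version of the law in [1] is

$$u_i=z_iv_{1,i}+k_2\sum_{j\in\mathcal N_i}\big(\|r_j-r_i\|^2-d_{ij}^2\big)(r_j-r_i).\tag{1}$$

Here $v_{1,i}$ is the unit eigenvector for the least eigenvalue of the position covariance of $\{i\}\cup\mathcal N_i$. Its sign is continued in time, so each agent remembers which side is its front. We call a law memoryless if it remembers nothing else.

*Assumption 2.1:* The desired formation is a finite subset of a lattice $\Lambda$, a discrete subgroup of $\mathbb R^d$. Agents are indexed by their sites $p$. The edges are the pairs $(p,p+s)$ with $s\in S$, of desired length $\|s\|$, where $S=-S$ is a fixed finite generating set of $\Lambda$ and $0\notin S$.

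A swarm *has radius $n$* if it contains all sites within $n$ steps of the origin. Put $y_{p,s}=r_{p+s}-r_p$. In a uniform field, we let every agent with a full neighborhood use a law

$$\dot r_p=\Phi\big((y_{p,s})_{s\in S}\big).\tag{2}$$

Agents on the boundary may use other rules.

*Assumption 2.2:* The map $\Phi$ is independent of the size of the swarm. It is $C^2$ near the set $\{\max_s\|y_s-s\|\le\epsilon_0\}$ for some $\epsilon_0>0$, and $\Phi((s)_s)=Ve_1$ with $V>0$.

The following assumption is imposed only where stated.

*Assumption 2.3:* The lattice spans the hyperplane $e_1^\perp$. Near the desired formation,

$$\Phi((\mathcal Ry_s)_s)=\mathcal R\,\Phi(y),\qquad \Phi((Hy_{-s})_s)=H\Phi(y),\tag{3}$$

for rotations $\mathcal R$ near the identity and for the half-turn $H=2e_1e_1^\top-I$.

The first identity expresses the absence of a compass. The second holds for any law that commutes with orthogonal changes of frame and does not distinguish opposite neighbors by a label. On a flat lattice, (1) satisfies both.

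We measure the formation error and the deformation by

$$E=\max_{p,s}\|y_{p,s}-s\|,\qquad D=\max_{p,s}\big|\,\|y_{p,s}\|-\|s\|\,\big|\le E,$$

with maxima over all edges. Rigid motions do not change $D$.

*Definition 2.1:* A law, with its boundary rules, is *scalable* on a family of swarms of unbounded radius if there are $K,\delta_0>0$ with the following property. For every swarm in the family, $E(0)\le\delta_0$ implies that the motion exists for all $t\ge0$, that $E(t)\le KE(0)$, and that all speeds are at most $K$.

Our negative results hold regardless of the boundary rules. Fix $\bar u>0$. A motion of a swarm of radius $n$ on the time interval $[0,n]$ is *admissible* if it is absolutely continuous and:

- each agent fewer than $n$ steps from the origin obeys (2), with a velocity error of at most $e^{-2n}$, until one of its vectors $y_{p,s}-s$ reaches length $\epsilon_0$;
- all speeds are at most $\bar u$ as long as $D\le\epsilon_0$.

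For (1), the second condition holds automatically with a suitable $\bar u$. The tolerance in the first condition also covers sufficiently slowly varying fields.

Throughout, $c$ and $C$ denote positive constants that may change from line to line and do not depend on the size of the swarm.

## III. THE PROPOSED FRAMEWORK

Let $d=2$, and let agents $1,\dots,M$, $M\ge2$, form a path with desired spacing $\ell$ and length $L=(M-1)\ell$. Fix $\gamma\in(0,\pi/4]$ and put $\rho=\ell\sin\gamma$.

### A. Perception of the Neighbors

Each agent regards its neighbors as discs of radius $\rho$ and finds the ray tangent to the front of each disc. If the agents really are such discs, this ray is one side of the bounding line in the vision model of [1], and no range measurement is needed. Otherwise it is computed from the relative position.

Write $\tau(\theta)=(\cos\theta,\sin\theta)$, $\nu(\theta)=(-\sin\theta,\cos\theta)$, and $r_{i+1}-r_i=\ell_i\tau(\theta_i)$. For $1\le i<M$ define

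$$\gamma_i=\arcsin(\rho/\ell_i),\qquad a_i=\theta_i+\gamma_i-\gamma,\qquad b_i=\theta_i-\gamma_i+\gamma.\tag{4}$$

The ray from agent $i$ to disc $i+1$ has bearing $a_i+\gamma$. The ray from agent $i+1$ to disc $i$ has bearing $\pi+b_i-\gamma$. The pair $(a_i,b_i)$ determines the edge, since $\theta_i=(a_i+b_i)/2$ and $\gamma_i=\gamma+(a_i-b_i)/2$.

### B. The Bisector SUSD Algorithm

**Algorithm 1** (executed continuously by agent $i$)

1. Find the two front tangent rays. An end agent places its missing ray at the angle $\pi-2\gamma$ from the visible one, across its front.
2. Let $\psi_i$ be the angle between the rays and $v_i$ their unit bisector.
3. Move with velocity $u_i=z_i\,v_i\cos\gamma/\sin(\psi_i/2)$.

With the conventions $b_0=a_1$ and $a_M=b_{M-1}$, this is

$$u_i=\frac{z_i\cos\gamma}{\cos\big(\gamma+(a_i-b_{i-1})/2\big)}\;\nu\Big(\frac{a_i+b_{i-1}}2\Big).\tag{5}$$

*Remark 1:* The law has no leader and no formation gain, and it does not use $M$. In a uniform field it satisfies Assumptions 2.1–2.3. It is unchanged when length and time are rescaled together, so a small $\ell$ does not conceal a large gain.

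## IV. THE HEADING DYNAMICS ON INCOMPLETE GRAPHS

On the infinite lattice, put $\xi_p=r_p-p-Vte_1$. The linearization of (2) is the bounded operator on $\ell^\infty$ given by $(\mathcal L\xi)_p=\sum_sB_s(\xi_{p+s}-\xi_p)$, where $B_s=\partial\Phi/\partial y_s$ at the desired formation. For $q$ in the span of $\Lambda$, define

$$\hat{\mathcal L}(q)=\sum_s(e^{iq\cdot s}-1)B_s,\qquad \Gamma(q)=\sum_s s\sin(q\cdot s).$$

The three results of this section are proved in Section VII.

**Theorem 4.1:** Let $\Lambda$ span $\mathbb R^d$. Suppose that $\sum_sss^\top$ has a simple least eigenvalue with eigenvector $e_1$, and that some $s\in S$ is neither parallel nor orthogonal to $e_1$. Then, for (1) with $z\equiv V$ and any $V,k_2>0$, some $\hat{\mathcal L}(q)$ has an eigenvalue with positive real part. Every eigenvector $\hat\xi$ for such an eigenvalue satisfies $(e^{iq\cdot s}-1)s^\top\hat\xi\ne0$ for some $s$.

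The simple eigenvalue is needed to define the heading. The oblique edge is present in every infinitesimally rigid lattice, since otherwise the shear $x\mapsto x+\epsilon\langle e_2,x\rangle e_1$ preserves all edge lengths to first order.

**Theorem 4.2:** Under Assumptions 2.1–2.3, $\hat{\mathcal L}(q)=iA(q)+O(\|q\|^2)$, where $A(q)=\sum_s(q\cdot s)B_s$. Define the quadratic form $Q(q)=-Ve_1^\top A(q)q$ on $e_1^\perp$, and let $\omega^2=Q(q)$. Then

$$e^{itA}=I+i\frac{\sin\omega t}{\omega}A+\frac{\cos\omega t-1}{\omega^2}A^2,\qquad e^{itA}e_1=\cos(\omega t)\,e_1-iV\frac{\sin\omega t}{\omega}\,q,\tag{6}$$

with the limiting values when $\omega=0$.

The inequality $Q(q)>0$ means that stretching the formation along $q$ slows it down. For (1) we have $Q=0$, because stretching within the hyperplane does not change the $e_1$-component of the velocity.

For the planar law, arrange the real-valued angles in the cyclic list

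$$w=(a_1,\dots,a_{M-1},b_{M-1},\dots,b_1),\qquad \Omega=\max_jw_j-\min_jw_j.$$

**Theorem 4.3:** In any positive field, as long as $\Omega<2\gamma$, the law (5) gives exactly

$$\dot a_i=\alpha_i(a_{i+1}-a_i)+f_i,\qquad \dot b_i=\beta_i(b_{i-1}-b_i)+f_i,\qquad f_i=\frac{\cos\gamma}{\cos\gamma_i}\,\frac{z_{i+1}-z_i}{\ell_i}.\tag{7}$$

With $A_i=(a_{i+1}-a_i)/2$, $B_i=(b_{i-1}-b_i)/2$, and $\operatorname{sinc}x=\sin x/x$, the weights are

$$\alpha_i=\frac{z_{i+1}\cos\gamma\,\tan\gamma_i\,\operatorname{sinc}A_i}{\ell_i\cos(\gamma_i+A_i)}>0,\qquad \beta_i=\frac{z_i\cos\gamma\,\tan\gamma_i\,\operatorname{sinc}B_i}{\ell_i\cos(\gamma_i-B_i)}>0.\tag{8}$$

Thus the motion of the chain executes a consensus protocol on a directed ring. The field enters through a difference quotient that no agent computes.

## V. CONVERGENCE ANALYSIS

We first prove the two negative results. We then treat the formation, the heading, and the tracking error under the planar law.

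### A. Loss of the Formation

The next lemma transfers linear growth on the infinite lattice to finite nonlinear swarms. It combines a standard instability bootstrap [16] with a propagation estimate in the style of [17].

**Lemma 5.1:** Let Assumptions 2.1 and 2.2 hold, and suppose $\|e^{t\mathcal L}\|\le Ce^{3\sigma t/2}$ for $t\ge0$, where $\sigma>0$. There are $c_1\in(0,1]$ and $\epsilon_1,C_1>0$ with the following property. Suppose that

$$\|e^{t\mathcal L}\xi^0\|_\infty\le\delta e^{\sigma t}\ \ (t\ge0),\qquad T\le c_1n,\qquad \epsilon:=\delta e^{\sigma T}\le\epsilon_1,$$

and let $\bar\xi=e^{T\mathcal L}\xi^0$. Then every admissible motion with $r_p(0)=p+\xi^0_p$ satisfies

$$\max_{t\le T}D(t)\ge\min\Big\{\epsilon_0,\ \max_s\frac{|\langle s,\bar\xi_s-\bar\xi_0\rangle|}{\|s\|}-C_1\epsilon^2-4e^{-n}\Big\}.\tag{9}$$

*Proof:* On the infinite lattice, $\dot\xi=\mathcal L\xi+O(\|\xi\|_\infty^2)$. While $\|\xi(t)\|_\infty\le2\delta e^{\sigma t}$, variation of constants gives

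$$\|\xi(t)-e^{t\mathcal L}\xi^0\|_\infty\le C\int_0^te^{3\sigma(t-t')/2}\delta^2e^{2\sigma t'}dt'\le C\delta^2e^{2\sigma t}.$$

For small $\epsilon_1$ this bound therefore holds on $[0,T]$, and $\|\xi\|_\infty\le\epsilon_0/8$ there. At time $T$, the edge $(0,s)$ has length error $\langle s,\bar\xi_s-\bar\xi_0\rangle/\|s\|+O(\epsilon^2)$.

We may assume that the finite swarm has $D\le\epsilon_0$ on $[0,T]$. Let $m_j(t)$ be the largest position difference between the finite and infinite motions, over times up to $t$ and sites within $j$ steps of the origin. The speed bounds give $m_n(t)\le C_0t$ for some $C_0\ge1$.

Let $j<n$. If $m_{j+1}(t)\le\epsilon_0/4$, the agents within $j$ steps have obeyed (2), within the tolerance, up to time $t$. Their velocities in the two motions then differ by at most $C_0m_{j+1}(t)+e^{-2n}$, after enlarging $C_0$. If $m_{j+1}(t)>\epsilon_0/4$, the same inequality follows from the speed bounds. Hence

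$$m_j(t)\le\int_0^t\big(C_0m_{j+1}(t')+e^{-2n}\big)\,dt'.$$

With $c_1=1/(e^2C_0)$, iteration yields $m_1(T)\le(C_0T)^n/n!+e^{-2n}e^{C_0T}\le2e^{-n}$. This proves (9). ∎

**Theorem 5.1:** Under the hypotheses of Theorem 4.1, there are $c,\epsilon_*>0$ such that the following holds for all large $n$. Every swarm of radius $n$ has an initial state with $E(0)\le e^{-cn}$ from which every admissible motion reaches $D\ge\epsilon_*$. In particular, (1) is not scalable on this lattice for any positive gains.

*Proof:* Let $\sigma>0$ be the largest real part of an eigenvalue of $\hat{\mathcal L}(q)$ over all $q$. By periodicity it is attained, say at $q_*$ with unit eigenvector $\hat\xi$.

If $\operatorname{Re}\lambda>\sigma$, then $(\lambda-\hat{\mathcal L}(q))^{-1}$ is smooth and periodic. Its Fourier coefficients are summable, so $\lambda-\mathcal L$ is invertible on $\ell^\infty$. Since $\mathcal L$ is bounded, it follows that $\|e^{t\mathcal L}\|\le Ce^{3\sigma t/2}$.

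Take $T=c_1n$, $\delta=\epsilon e^{-\sigma T}$, and $\xi^0_p=\delta\operatorname{Re}(e^{i\phi+iq_*\cdot p}\hat\xi)$. By the last assertion of Theorem 4.1, the phase $\phi$ can be chosen so that the maximum over $s$ in (9) is at least $c\epsilon$. Fix $\epsilon$ small enough that $C_1\epsilon^2\le c\epsilon/2$. Since $E(0)\le2\delta$, the result follows. ∎

On flat lattices in dimension three and higher, changing the law cannot restore scalability.

**Theorem 5.2:** Let Assumptions 2.1–2.3 hold. Suppose that $d\ge3$, or that $d=2$ and $Q\le0$. There is $c>0$ such that, for all large $n$ and some $\delta_n\in(0,e^{-cn}]$, every swarm of radius $n$ has an initial state with $E(0)\le\delta_n$ from which every admissible motion satisfies

$$\max_{t\le n}D(t)\ge c\,n^{1/4}\delta_n.$$

In particular, no such law is scalable. This includes (1) on every flat lattice with $d\ge2$.

*Proof:* We bend the formation by a height function $h(x)=\int e^{iq\cdot x}d\mu(q)$, where $\mu$ is a real even measure on $e_1^\perp$. For $\bar\xi=e^{T\mathcal L}(he_1)$, consider the total stretch

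$$J:=\sum_s\langle s,\bar\xi_s-\bar\xi_0\rangle=i\int\Gamma(q)^\top e^{T\hat{\mathcal L}(q)}e_1\,d\mu(q).$$

Since $\Gamma(q)\perp e_1$, (6) gives

$$J=V\int\Gamma(q)\cdot q\,\frac{\sin\omega T}{\omega}\,d\mu+O\Big(\int\|q\|\,\big\|(e^{T\hat{\mathcal L}}-e^{iTA})e_1\big\|\,d|\mu|\Big).\tag{10}$$

For small $q$ we have $\Gamma(q)\cdot q\ge c\|q\|^2$. We claim that, for all large $T$, some $h$ satisfies

$$\|h\|_\infty\le T,\qquad\|\nabla h\|_\infty\le C,\qquad J\ge c\max\{1,\ T^{1/4}\|\nabla h\|_\infty\}.\tag{11}$$

Below, $c_0$ is a small constant chosen independently of $T$.

*Case 1: $Q$ is positive definite.* Then $d\ge3$, and $\omega=\sqrt Q$ is a Euclidean norm. Let $\kappa=c_0T^{-1/2}$, take a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and set

$$d\mu=\kappa^{1-d}\chi(\omega/\kappa)\,\frac{\sin\omega T}{\omega}\,dq.$$

This is a ring-shaped wave that focuses at the origin at time $T$. The first term of (10) is at least $c\kappa^{1-d}\int\chi(\omega/\kappa)\sin^2(\omega T)\,dq$. Since $\kappa T\to\infty$, this tends to a positive limit independent of $c_0$.

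By (6), $e^{itA(q)}$ is bounded uniformly in $t$ and $q$. Variation of constants gives $\|e^{T\hat{\mathcal L}}-e^{iTA}\|\le CT\kappa^2$ on the support of $\mu$. The error in (10) is thus $O(c_0^2)$, and $J\ge c$ for small $c_0$.

We now use the stationary phase estimate [18, Ch. VIII]: for $m\ge2$ and $\varphi\in C_c^\infty(\mathbb R^m\setminus\{0\})$,

$$\sup_x\Big|\int e^{i(x\cdot q\pm N\|q\|)}\varphi(q)\,dq\Big|\le C_\varphi N^{-(m-1)/2}.$$

After a linear change of variables, it applies with $m=d-1$ and $N=\kappa T$. It gives $\|\nabla h\|_\infty\le C(\kappa T)^{-(d-2)/2}\le CT^{-1/4}$. Also $\|h\|_\infty\le C/\kappa$, so (11) holds.

*Case 2: $Q(\hat q)\le0$ for some unit vector $\hat q$.* Let $\kappa=c_0T^{-3/4}$, $N=\kappa T$, and $h(x)=\kappa^{-1}\cos(\kappa\hat q\cdot x)$. Then $\|\nabla h\|_\infty=1$.

If $Q(\hat q)=0$, then (6) gives $\|e^{itA}\|\le CN^2$ and $\|e^{itA}e_1\|\le CN$ for $t\le T$. Since $T\kappa^2N^2=c_0^4$, variation of constants gives $\|(e^{T\hat{\mathcal L}}-e^{iTA})e_1\|\le Cc_0^4N$ for small $c_0$. Hence $J\ge(c-Cc_0^4)N$.

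If $Q(\hat q)=-\lambda^2$ with $\lambda>0$, then $\|e^{itA}\|\le Ce^{\lambda\kappa t}$. The same argument gives $J\ge c\sinh(\lambda N)-CT\kappa^2e^{\lambda N}$, where $T\kappa^2\to0$. In both situations $J\ge cT^{1/4}$, which proves (11).

Finally, apply Lemma 5.1 with $\sigma=\|\mathcal L\|$, $\xi^0=e^{-3\sigma T}he_1$, and $T=n\min\{c_1,1/(6\sigma)\}$. We may take $\epsilon=Te^{-2\sigma T}$, so both error terms in (9) are $o(e^{-3\sigma T})$. The result follows from (11) with $\delta_n=e^{-3\sigma T}\|\nabla h\|_\infty\max_s\|s\|$. ∎

### B. Convergence of the Formation and the Heading

We use two standard facts about a consensus system $\dot x_j=\sum_kP_{jk}(t)(x_k-x_j)$ with $P_{jk}\ge0$. First, its transition matrices are row-stochastic, so they increase neither the maximum, the sup norm, nor the oscillation of a vector. Second, suppose the weights are bounded above, and are bounded away from zero on a fixed strongly connected graph. Then the entries of the unit-time transition matrices are bounded away from zero, so consensus is reached exponentially.

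**Theorem 5.3:** Consider (5) with any $M\ge2$ and $\ell>0$.

(a) Let $z\equiv V$ and $\Omega(0)<2\gamma$. Then $\max_jw_j$ never increases and $\min_jw_j$ never decreases. The chain converges exponentially to a straight line with spacing $\ell$ that advances along its normal at speed $V$. The law is scalable.

(b) Let $z=F(\zeta_0(t)-\langle\nu(0),r\rangle)$, where $F$ is a $C^1$ map of $\mathbb R$ onto $(0,\infty)$ with $F'>0$, and $\dot\zeta_0$ stays in a compact subset of $(0,\infty)$. If $\|w(0)\|_\infty<\gamma$, then $\|w\|_\infty$ never increases and tends to zero exponentially. Thus every heading converges to the negative gradient direction.

The exponential rates in (a) and (b) may depend on $M$.

*Proof:* (a) Here $f_i=0$, so (7) gives the monotonicity. Hence $w$ stays in a compact subset of $\{\Omega<2\gamma\}$, the solution is global, and the weights (8) are bounded above and away from zero. The ring is strongly connected, so all $w_j$ converge to one angle. By (4), this is the stated formation.

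Near the desired formation, (4) is a bi-Lipschitz correspondence between one edge and one pair $(a_i,b_i)$. The monotonicity therefore gives $E(t)\le KE(0)$, and a speed bound, with $K$ independent of $M$.

(b) The mean value theorem gives $z_{i+1}-z_i=-F'\ell_i\sin\theta_i$, with $F'$ evaluated at an intermediate point. Thus $f_i=-\kappa_i(a_i+b_i)$, where

$$\kappa_i=\frac{F'\cos\gamma\,\operatorname{sinc}\theta_i}{2\cos\gamma_i}>0.$$

This term pulls $a_i$ toward $-b_i$ and $b_i$ toward $-a_i$. As in the lifting of [19], the doubled vector $(w,-w)$ obeys a consensus system on a strongly connected graph. Hence $\|w\|_\infty$ never increases.

The gap $x_i=\zeta_0-\langle\nu(0),r_i\rangle$ satisfies $\dot x_i=\dot\zeta_0-c_i(t)F(x_i)$, where by (5) $c_i(t)$ stays in a compact subset of $(0,\infty)$. The gaps are therefore bounded, so all weights are bounded above and away from zero. The doubled vector converges to consensus, and the common value must be zero. ∎

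Theorems 5.2 and 5.3(a) together give the following dichotomy.

**Corollary 5.1:** For $d\ge2$, a scalable law satisfying Assumptions 2.1–2.3 exists if and only if $d=2$.

*Remark 2:* In a uniform field, scalability extends to planar rectangles of any depth. Place a file of followers behind each agent of the chain, with $\dot r_{i,j}=(V/\ell')(r_{i,j-1}-r_{i,j})$ and $r_{i,0}=r_i$. The edges within a file satisfy $\dot x_j=(V/\ell')(x_{j-1}-x_j)$ with $x_0=\ell'u_i/V$. The edges between adjacent files satisfy the same equations with $x_0=r_{i+1}-r_i$. Every edge thus stays in the convex hull of the initial edges of its sequence and the past values of $x_0$.

### C. Convergence of the Tracking

For a flat, undeformed formation on a complete graph, the linear-field model of [1, (12), (15)] reduces in the plane to

$$\dot x=z(x,t)\,\nu(\theta),\qquad\dot\theta=\langle\nabla z(x,t),\tau(\theta)\rangle.\tag{12}$$

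The chain follows this model with an error bound that does not depend on $M$.

**Lemma 5.2:** Let $(x,\theta)$ solve (12) on $[0,T]$. Suppose that, on a ball of fixed radius about $x(t)$, the field is positive and $z,\nabla z,\nabla^2z$ are continuous and bounded. Put

$$Y=\|r_1-x\|+\max_j|w_j-\theta|+L.$$

There are $C,\delta>0$, depending only on $\gamma$, the radius, and these bounds, such that $Y(t)\le e^{Ct}Y(0)$ on $[0,T]$ whenever $e^{CT}Y(0)\le\delta$.

*Proof:* Take $\delta$ small. While $Y\le2\delta$, we have $\Omega<2\gamma$ and $\ell_i\le2\ell$, so the chain lies within $2L$ of $r_1$. The quotient $(z_{i+1}-z_i)/\ell_i$ equals $\langle\nabla z,\tau(\theta_i)\rangle$ at a point of the edge. Hence $|f_i-\dot\theta|\le CY$. Since $\dot r_1=z_1\nu(a_1)$, also $\|\dot r_1-\dot x\|\le CY$. The maximum principle for (7) gives $Y(t)\le Y(0)+C\int_0^tY$, and Gronwall's inequality finishes the proof. ∎

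Now let $z=F(\|r-r_0(t)\|)$, where $r_0$ is the target.

*Assumption 5.1:* The function $F$ is $C^2$, with $F>0$ and $F'>0$, near an interval $[R_1,R_2]\subset(0,\infty)$. The target speed lies in $[F(R_1),F(R_2)]$, and $\|\ddot r_0\|\le\eta$.

This covers the distance objective $F(R)=k_1R^2$ of [1] for any compact range of positive target speeds. Write $\dot r_0=F(R(t))\,\nu(\phi(t))$. The point $x^*=r_0-R\,\nu(\phi)$ lies behind the target, at the distance where the swarm's speed matches the target's. Define the tracking error

$$X=\|r_1-x^*\|+\max_j|w_j-\phi|.$$

**Theorem 5.4:** Under Assumption 5.1, there are $\delta_0,c,C>0$, depending only on $F,R_1,R_2,\gamma$, with the following property. For every $M\ge2$, if $X(0)+L+\eta\le\delta_0$, then the motion under (5) exists for all $t\ge0$, all agents stay within $2L$ of $r_1$, and

$$X(t)\le C\big(e^{-ct}X(0)+L+\eta\big).\tag{13}$$

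At fixed $L$, the damping that the ring (7) provides to long waves vanishes as $M\to\infty$. The proof obtains uniform damping from the field instead, through a corrector in the spirit of [20].

*Proof:* **Step 1: the pose.** First let $R$ be constant and $\phi=0$, and put $g=F'(R)$. In the coordinates $x-x^*=(\xi_1,\xi_2)$, system (12) has an equilibrium at the origin with linearization

$$\dot\xi_1=-F(R)\,\theta,\qquad\dot\xi_2=-g\,\xi_2,\qquad\dot\theta=g\,(\xi_1/R-\theta).$$

Its characteristic polynomial $(\lambda+g)(\lambda^2+g\lambda+gF(R)/R)$ is Hurwitz. By compactness we can fix $T$ such that, for all $R\in[R_1,R_2]$, we have $e^{-gT/2}\le1/4$ and the time-$T$ map of (12) reduces $\|\xi\|+|\theta|$ by a factor of at least four near the origin. From now on, constants may depend on $T$.

Return to the actual target. Rotate the axes so that $\phi(0)=0$, and freeze $R=R(0)$ and $g=F'(R)$. On $[0,T]$, the target velocity, $R(t)$, and $\phi(t)$ change by $O(\eta)$. Put $\epsilon=X(0)+L+\eta$, which we assume small.

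Consider the solution of (12) starting at $(r_1(0),a_1(0))$. By Gronwall's inequality it stays within $O(\epsilon)$ of $(x^*,\phi)$, and at time $T$ it is within $X(0)/4+C\eta$. Lemma 5.2 applies with $Y(0)\le\Omega(0)+L$. Since $\Omega\le2X$, we obtain

$$\max_{t\le T}X(t)\le C\epsilon,\qquad X(T)\le\tfrac14X(0)+C_2\big(\Omega(0)+L+\eta\big).\tag{14}$$

Consequently, on $[0,T]$ and uniformly in the indices,

$$w_j=O(\epsilon),\qquad\nabla z(r_1,t)=-g\,\nu(0)+O(\epsilon),\qquad\ell\alpha_i,\ \ell\beta_i=c_*+O(\epsilon),\tag{15}$$

where $c_*=F(R)\tan\gamma$.

**Step 2: neighboring angles are close.** Let $\Pi$ be the cyclic shift and $G=\|(\Pi-I)w\|_\infty$. By (7) and (15),

$$\dot w=(c_*/\ell)(\Pi-I)w+O(\epsilon^2/\ell+\epsilon).$$

Let $\pi_j=e^{-N}N^j/j!$. The Cauchy–Schwarz inequality gives

$$\|(\Pi-I)e^{N(\Pi-I)}\|_\infty\le\sum_{j\ge0}\pi_j\,|j/N-1|\le N^{-1/2}.$$

Take $N=\epsilon^{-1/2}$ and recall that $\ell\le\epsilon$. For $t\ge N\ell/c_*$, variation of constants over the preceding time $N\ell/c_*$ gives

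$$G(t)\le C\big(N^{-1/2}\epsilon+N\epsilon^2+N\ell\epsilon\big)\le C\epsilon^{5/4}.$$

The remaining initial interval has length $O(\epsilon^{1/2})$, and $G=O(\epsilon)$ there. Hence

$$\int_0^TG\,dt\le C\epsilon^{5/4}.\tag{16}$$

**Step 3: the field damps deformations.** Let $\zeta_i=\langle\nu(0),r_i\rangle$, and define the height above the chord by

$$h_i=\zeta_i-\frac{(M-i)\zeta_1+(i-1)\zeta_M}{M-1}.$$

Then $h_1=h_M=0$ and $h_i=O(L)$. Let $\bar\theta$ be the mean of the $\theta_i$, and let $f_*=\langle\nabla z(r_1,t),\tau(0)\rangle=O(\epsilon)$. Write $\simeq$ for equality up to $O(\epsilon^2+L)$, uniformly in $i$ and $M$.

Taylor expansion of (4) and (5) gives

$$(\zeta_{i+1}-\zeta_i)/\ell\simeq\theta_i,\qquad\dot\zeta_i\simeq z_1+\tfrac{c_*}2(a_i-b_{i-1}).$$

The difference $a_i-b_{i-1}$ vanishes for $i=1$ and $i=M$. Using also (7) and (15), we get

$$\dot h_i\simeq\tfrac{c_*}2(a_i-b_{i-1}),\qquad\alpha_i(h_{i+1}-h_i)\simeq\beta_i(h_{i+1}-h_i)\simeq c_*(\theta_i-\bar\theta),\qquad f_i\simeq f_*-g\theta_i.\tag{17}$$

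Define corrected angles

$$\tilde a_i=a_i-\frac g{2c_*}h_i,\qquad\tilde b_i=b_i+\frac g{2c_*}h_{i+1}.$$

Since $h_1=h_M=0$, they satisfy $\tilde b_0=\tilde a_1$ and $\tilde a_M=\tilde b_{M-1}$, so they live on the same ring. Substituting (17) and $\theta_i=(a_i+b_i)/2$ into (7) yields

$$\begin{aligned}
\dot{\tilde a}_i&\simeq\alpha_i(\tilde a_{i+1}-\tilde a_i)-\tfrac g2\tilde a_i+\big(f_*-\tfrac g2\bar\theta\big)+\tfrac g4(b_{i-1}-b_i),\\
\dot{\tilde b}_i&\simeq\beta_i(\tilde b_{i-1}-\tilde b_i)-\tfrac g2\tilde b_i+\big(f_*-\tfrac g2\bar\theta\big)+\tfrac g4(a_{i+1}-a_i).
\end{aligned}$$

The term $f_*-g\bar\theta/2$ is common to all nodes and does not affect the oscillation. The last terms are $O(G)$. The corrected angles differ from the original ones by $O(L)$. The maximum principle, (16), and $e^{-gT/2}\le1/4$ therefore give

$$\Omega(T)\le\tfrac14\Omega(0)+C\big(\epsilon^{5/4}+L\big).\tag{18}$$

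**Step 4: iteration.** Let $W=X+4C_2\Omega$, so that $X\le W\le(1+8C_2)X$. For small $\epsilon$, (14) and (18) give

$$W(T)\le\big(\tfrac14+C\epsilon^{1/4}\big)X(0)+2C_2\Omega(0)+C(L+\eta)\le\tfrac12W(0)+C(L+\eta).$$

All constants are uniform in the starting time. For small $\delta_0$ the estimate can thus be repeated on every interval $[kT,(k+1)T]$, giving $W(kT)\le2^{-k}W(0)+2C(L+\eta)$. Together with the first bound in (14), this proves global existence and (13). The chain stays within $2L$ of $r_1$ as in Lemma 5.2. ∎

## VI. CONCLUSION

Local PCA with fixed gains does not give a scalable SUSD swarm on rigid or flat lattices. For flat lattices in dimension three and higher, neither does any other smooth, memoryless, compass-free law with half-turn symmetry. In the plane, replacing the PCA heading and the formation term by a bisector rule gives an exact consensus protocol, and with it tracking bounds that are independent of the number of agents.

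The negative results concern worst-case amplification in finite time. They do not exclude gains that grow with the swarm, and Theorem 5.2 leaves open laws that use memory or break the symmetry. Theorem 5.4 is local and requires the target to keep moving.

## VII. PROOFS OF THE HEADING DYNAMICS

*Proof of Theorem 4.1:* Let $\Sigma=\sum_sss^\top$ have eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Write $s_b=\langle s,e_b\rangle$ and $P=\sum_{b\ne1}e_be_b^\top/(\lambda_b-\lambda_1)$.

Since $\sum_ss=0$, the first variation of the local covariance is $\delta\Sigma=\sum_s(s\,\delta y_s^\top+\delta y_s\,s^\top)$. For $\delta y_s=(e^{iq\cdot s}-1)\hat\xi$ this equals $i(\Gamma\hat\xi^\top+\hat\xi\Gamma^\top)$. The heading varies by $-P\,\delta\Sigma\,e_1$, as in [1, (29)]. Adding the formation term gives

$$\hat{\mathcal L}(q)=-iVP\big(\Gamma e_1^\top+(e_1^\top\Gamma)I\big)-2k_2\sum_s(1-\cos q\cdot s)\,ss^\top.\tag{19}$$

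The first term is lower triangular with purely imaginary diagonal. If $(e^{iq\cdot s}-1)s^\top\hat\xi=0$ for all $s$, the second term annihilates $\hat\xi$. An eigenvector with this property has a purely imaginary eigenvalue, which proves the last assertion.

By hypothesis, some $b\ne1$ has $\sum_ss_1^2s_b^2>0$. Put $\varrho=\lambda_b/\lambda_1>1$ and $q=\vartheta e_1+e_b$ with $\vartheta\ne0$. As $\epsilon\to0$,

$$\epsilon^{-1}\hat{\mathcal L}(\epsilon q)=-iVP\big(\lambda_be_be_1^\top+\lambda_1\vartheta I\big)-\epsilon k_2\sum_s(q\cdot s)^2ss^\top+O(\epsilon^2).$$

The leading matrix has the algebraically simple eigenvalue zero, with left eigenvector $e_1$ and right eigenvector $e_1-(\varrho/\vartheta)e_b$. By first-order perturbation theory, $\hat{\mathcal L}(\epsilon q)$ has an eigenvalue $\epsilon^2k_2\Theta(\vartheta)+O(\epsilon^3)$, where

$$\Theta(\vartheta)=\sum_s(\vartheta s_1+s_b)^2\,s_1\,(\varrho s_b/\vartheta-s_1).$$

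Expanding gives

$$\frac{\Theta(\vartheta)+\Theta(-\vartheta)}2=(2\varrho-1)\sum_ss_1^2s_b^2-\vartheta^2\sum_ss_1^4.$$

This is positive for small $\vartheta$. Hence $\Theta>0$ for one sign of $\vartheta$, and the eigenvalue has positive real part for small $\epsilon$. ∎

*Proof of Theorem 4.2:* The expansion of $\hat{\mathcal L}$ is Taylor's formula. Differentiating the first identity in (3) gives $\sum_sB_sZs=VZe_1$ for every skew matrix $Z$. The choice $Z=e_1q^\top-qe_1^\top$, with $q\perp e_1$, yields $A(q)e_1=-Vq$.

The second identity in (3) gives $B_{-s}=HB_sH$, and hence $HA(q)H=-A(q)$. Thus $A(q)$ maps $e_1^\perp$ into $\mathbb Re_1$. It follows that $A^2e_1=-VA(q)q=Q(q)e_1$, and then that $A^3=Q(q)A$ on both $\mathbb Re_1$ and $e_1^\perp$. Summing the exponential series gives (6). ∎

*Proof of Theorem 4.3:* Since $\langle\nu(\phi),\tau(\theta)\rangle=\sin(\theta-\phi)$, definition (4) gives

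$$\langle\nu(a_i+\gamma),r_{i+1}-r_i\rangle=-\rho,\qquad\langle\nu(b_i-\gamma),r_{i+1}-r_i\rangle=\rho.\tag{20}$$

By (5), the velocity of an agent has the same component normal to both of its rays:

$$\langle\nu(a_i+\gamma),u_i\rangle=\langle\nu(b_{i-1}-\gamma),u_i\rangle=z_i\cos\gamma.$$

Differentiating (20) with $\nu'=-\tau$, we obtain

$$\begin{aligned}
\ell_i\cos\gamma_i\;\dot a_i&=\langle\nu(a_i+\gamma),u_{i+1}\rangle-z_i\cos\gamma,\\
\ell_i\cos\gamma_i\;\dot b_i&=z_{i+1}\cos\gamma-\langle\nu(b_i-\gamma),u_i\rangle.
\end{aligned}$$

By (5) and $\gamma_i=\gamma+(a_i-b_i)/2$, the two remaining inner products are

$$\begin{aligned}
z_{i+1}\cos\gamma\,\frac{\cos(\gamma_i-A_i)}{\cos(\gamma_i+A_i)}&=z_{i+1}\cos\gamma\,\Big(1+\frac{2\sin\gamma_i\sin A_i}{\cos(\gamma_i+A_i)}\Big),\\
z_i\cos\gamma\,\frac{\cos(\gamma_i+B_i)}{\cos(\gamma_i-B_i)}&=z_i\cos\gamma\,\Big(1-\frac{2\sin\gamma_i\sin B_i}{\cos(\gamma_i-B_i)}\Big).
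\end{aligned}$$

Substitution gives (7) and (8). Each of $\gamma_i$, $\gamma_i+A_i$, and $\gamma_i-B_i$ has the form $\gamma+(w_j-w_k)/2$, so it lies in $(0,\pi/2)$ when $\Omega<2\gamma$. Also $|A_i|,|B_i|<\gamma$. The weights are therefore positive. ∎
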